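# Fitting Sparse Dynamic Latent Space Models at the Minimax Rate in Time Nearly Linear in the Number of Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational algorithms for latent space models (LSMs) of dynamic networks can make one iteration about as cheap as reading the edge list. Their error bounds, however, concern dense networks and an optimum that the algorithms are not known to find. For the continuous-time logistic LSM on $n$ nodes, we give an algorithm whose *total* cost is linear, up to logarithmic factors, in the number of edges plus the number of snapshots. It estimates the log-odds at the minimax rate without knowing the sparsity, dimension or Hölder smoothness. We assume known bounds on the latent functions, dimension and smoothness, roughly evenly spaced snapshots, non-collinear covariates of large stable rank, and a minimax rate between $n^{-2}$ and a small multiple of $1/\log n$. For smoothness at most one, non-degenerate latent positions, and enough knots and snapshots, we also compute a Pólya-gamma variational posterior under a Bayesian P-spline prior, in time nearly linear in the size of the input and output. It has the same error bound up to an additive logarithmic term, as do all later coordinate ascent iterates. The construction discards non-edges before augmenting the likelihood. We show that when non-edges are only reweighted, there are sparse regimes in which every fixed point is inconsistent.

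## 1 Introduction

A dynamic network records the edges among $n$ nodes at $M$ time points. When the network is large or the clock is fine, nearly all of the $Mn(n-1)/2$ dyadic observations are zeros, and most nodes may be isolated in any one snapshot. Such data are stored as a list of edges. A method scales to them only if its cost is close to the length of that list.

We study the continuous-time LSM of Durante and Dunson (2014), in which the log-odds of an edge depend on the inner product of two latent trajectories. Loyal (2024) proposed a Bayesian P-spline prior for this model and a stochastic variational inference (SVI) algorithm that subsamples non-edges, building on Raftery et al. (2012) and Aliverti and Russo (2022). He bounded the mean squared error for $L$-Lipschitz trajectories by $(L/nM)^{2/5}$, up to a parametric term. That bound is for dense networks and for the global optimum of an objective without data augmentation. Whether the algorithm, which uses Pólya-gamma augmentation, reaches this optimum was left open.

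Other work leaves a similar gap. Zhao et al. (2024) obtained near-minimax rates in discrete time, again for dense networks and a global optimum. Ma et al. (2020) and Tian et al. (2026) analyzed algorithms for static LSMs that operate on dense $n\times n$ matrices. MacDonald et al. (2022) analyzed gradient descent for spline trajectories under an identity link. Li and Smith (2026) gave Markov chains whose cost per sweep is almost linear in the edges, not counting mixing time. Sparse spectral embedding is fast, but a logistic link destroys the low rank of the expected adjacency matrix.

Our main result is that optimal accuracy and nearly linear total time can be had together. Let $N$ be the order of the expected number of edges per node over the whole period. Under the assumptions of Section 4.2, and for $s$-Hölder latent functions, Theorem 1 attains the minimax rate
$$N^{-1}\min\{M,\;1+(NL^2)^{1/(2s+1)}\}.$$
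For Lipschitz trajectories and enough snapshots, the exponent is $2/3$ instead of $2/5$. To our knowledge, a minimax guarantee in nearly linear time is new even for one static network. The algorithm combines three known devices:

- the working response of logistic principal components (de Leeuw, 2006);
- spectral soft thresholding (Mazumder et al., 2010);
- random sparsification (Achlioptas and McSherry, 2007), redrawn at each step as in fast matrix completion (Jain and Netrapalli, 2015).

The new point is that their combination contracts from a zero start, keeps a bounded rank, and reuses all the edges at every step.

Theorem 2 transfers the guarantee to a computed variational posterior, for $s\le1$ and under further conditions. It uses the case-control likelihood with an offset (Prentice and Pyke, 1979; Wang, 2020) and the change-of-measure method of Alquier and Ridgway (2020) and Yang et al. (2020). Ghosh et al. (2022) applied that method to the Jaakkola–Jordan bound in logistic regression.

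Theorem 3 shows why we change the objective. It bounds, deterministically, how fast the fitted latent structure can move at *every* fixed point of the existing algorithm when edges are few. This answers the open question negatively in a sparse regime. Related phenomena are the slow mixing of Pólya-gamma samplers on imbalanced data (Johndrow et al., 2019) and the bias of variational parameter learning (Turner and Sahani, 2011).

Sections 2 and 3 give the model and prior. Section 4 states the results, Section 5 the algorithms, and Section 6 their limitations. All proofs are in the appendices.

## 2 A Sparse Dynamic LSM

### 2.1 Notation

Let $\mathcal D=\{(i,j,m):i<j\le n,\ m\le M\}$, with elements $e$, and let $\mathcal E\subseteq\mathcal D$ be the set of edges. We write $\sigma_j(\cdot)$ for the $j$-th singular value and expit for the inverse logit. Constants $c,C,C_0,\dots$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the quantities declared fixed below. Throughout, $n$ exceeds such a constant. Arithmetic operations, special functions, random draws and the look-up of one covariate vector have unit cost.

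### 2.2 The Continuous-Time Model

At times $0\le t_1<\dots<t_M\le1$ we observe independent variables
$$Y_e\sim\text{Bernoulli}\{\operatorname{expit}(\theta_e)\},\qquad \theta_e=\mu(t_m)+\beta(t_m)^\top x_e+u_i(t_m)^\top u_j(t_m).\tag{1}$$
Here $\mu$ is an intercept, $x_e\in\mathbb R^p$ holds the other covariates with $p\ge0$ fixed, and $u_i$ is a latent trajectory. There are no self-loops. A subscript $0$ marks true values, and $U_0(t)\in\mathbb R^{n\times d}$ has rows $u_{0i}(t)$.

## 3 Prior Specification

We use the prior of Loyal (2024) with first-order random walks and a fixed fitted dimension $D$. Each coordinate function is $b(t)^\top w$, where $b(t)\in\mathbb R^\ell$ is a B-spline basis of fixed degree with equally spaced knots. The $b_g(t)$ are nonnegative and sum to one, and for a constant $c_b$,
$$b_g(t)=0\quad\text{if }|t-g/\ell|>c_b/\ell.\tag{2}$$

Let $\nabla$ be the first-difference matrix and $\Omega(\sigma,\tau)=\nabla^\top\nabla/\sigma^2+e_1e_1^\top/\tau^2$. The coefficients of $u_{ih}$ have prior
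$$w_{ih}\sim N\{0,\gamma_h^{-1}\Omega(\sigma_i,1)^{-1}\},\qquad \gamma_h=\nu_1\cdots\nu_h,$$
with independent gamma priors on the $\nu_h$. The coefficients of $\mu$ and of each coordinate of $\beta$ have prior $N\{0,\Omega(\sigma,\tau_\beta)^{-1}\}$, each with its own $\sigma$. All transition variances $\sigma^2$ are independent $\text{Gamma}(c_\sigma/2,d_\sigma/2)$, in the shape–rate parametrization. The hyperparameters are fixed.

## 4 Variational Inference

### 4.1 The Variational Posterior under Case-Control Sampling

Keep every edge, and keep each non-edge independently with probability $\pi$. Call the retained set $\mathcal S$. Given $e\in\mathcal S$, the log-odds of $Y_e$ are exactly $\eta_e=\theta_e-\log\pi$. With $\phi(x)=\log\{2\cosh(x/2)\}$, the negative log-likelihood is
$$\mathcal L=\sum_{e\in\mathcal S}\{\phi(\eta_e)-(Y_e-\tfrac12)\eta_e\}.$$

Let $\mathcal Q$ contain the distributions under which all coefficient vectors and variance parameters are independent. Write $\mathrm{KL}(q)$ for the divergence of $q$ from the prior, and fix $\alpha\in(0,1)$. We augment the $\alpha$-fractional likelihood with Pólya-gamma variables (Polson et al., 2013; Loyal, 2024). Their optimal factors are $\mathrm{PG}(\alpha,c_e)$ with $c_e^2=\mathbb E_q\eta_e^2$. Substituting them gives the negative evidence lower bound (ELBO)
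$$F_\pi(q)=\alpha\sum_{e\in\mathcal S}\{\phi(c_e)-(Y_e-\tfrac12)\mathbb E_q\eta_e\}+\mathrm{KL}(q).\tag{3}$$
This is the bound of Jaakkola and Jordan (2000); see Durante and Rigon (2019).

The existing SVI algorithm reweights its sampled non-edges to obtain unbiased gradients. It therefore targets $F_1$, whatever the subsample size. We instead take $\pi$ to be the edge density $\hat\rho=|\mathcal E|/|\mathcal D|$, rounded up to a power of two.

Write $\bar\theta_e$ and $V_e$ for the mean and variance of $\theta_e$ under $q$. We measure error by
$$R(q)=\frac1{|\mathcal D|}\sum_{e}\mathbb E_q\min\{(\theta_e-\theta_{0e})^2,1\},\qquad \bar R(q)=\frac1{|\mathcal D|}\sum_e\min\{(\bar\theta_e-\theta_{0e})^2,1\}.$$
If the coefficient factors of $q$ are Gaussian, then $\bar R(q)\le CR(q)$ by Lemma 6.

### 4.2 Theoretical Properties of the Proposed Algorithms

Fix $B\ge2$ and $\bar s\ge1$. The algorithms know $B$, $\bar s$ and $D$, but not $\rho$, $d$, $s$ or $L$.

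**Assumption 1.** We have $d\le D$. For some $\rho\in(0,1]$ and all $i,t$, the quantities $|\mu_0(t)-\log\rho|$, $\|\beta_0(t)\|$ and $\|u_{0i}(t)\|$ are at most $B$.

**Assumption 2.** For some $s\in(0,\bar s]$ and $L\in[0,B]$, every true coordinate function $f$ satisfies $|f^{(s')}(t)-f^{(s')}(t')|\le L|t-t'|^{s-s'}$, where $s'=\lceil s\rceil-1$.

**Assumption 3.** We have $M\le n^B$ and $(BM)^{-1}\le t_{m+1}-t_m\le B/M$.

**Assumption 4.** The covariates are non-random with $\|x_e\|\le B$. For every $m$ and unit vector $v$, the symmetric matrix $X=[v^\top x_{ijm}]$ with zero diagonal satisfies $\|X\|_F\ge n/B$ and $\|X\|_F^2\ge r_0\|X\|_{op}^2$. Here $r_0$ is a sufficiently large constant.

Assumption 4 is a stable rank condition of the kind used by Ma et al. (2020) and Loyal (2024). It does not apply to the intercept and is void when $p=0$. Define
$$N=nM\rho,\qquad k_*=\min\{M,\;1+(NL^2)^{1/(2s+1)}\}.$$

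**Theorem 1 (Minimax estimation in nearly linear time).** *Suppose Assumptions 1–4 hold and, for a sufficiently large constant $C_0$,*
$$n^{-2}\le k_*/N\le(C_0\log n)^{-1}.\tag{4}$$
*With probability at least $1-n^{-3}$, Algorithm 1 uses $O(|\mathcal E|\log^3n+M\log n)$ operations and returns $\hat\theta$ with*
$$\frac1{|\mathcal D|}\sum_{e\in\mathcal D}(\hat\theta_e-\theta_{0e})^2\le C\,\frac{k_*}{N}.$$
*The output is in factored form, and each $\hat\theta_e$ can be evaluated in $O(1)$ operations.*

No condition is placed on the eigenvalues of $U_0(t)$, so latent dimensions may appear and vanish over time. For $M=1$ the rate is $1/(n\rho)$ once $n\rho\ge C_0\log n$. For large $M$, the mean degree of each snapshot may tend to zero.

The variational result needs non-degenerate positions. The rate cannot be improved even under this extra condition.

**Assumption 5.** With $H_n=I-\mathbf 1\mathbf 1^\top/n$, we have $\sigma_d\{H_nU_0(t_m)\}^2\ge n/B$ for all $m$.

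**Proposition 1 (Lower bound).** *Suppose Assumption 3 holds and $k_*\le N$. For every estimator there are true functions satisfying Assumptions 1, 2 and 5 under which its expected mean squared error is at least $ck_*/N$.*

**Theorem 2 (Error bound for the computed variational posterior).** *Suppose the conditions of Theorem 1 hold with $s\le1$. Suppose also that Assumption 5 holds, $\ell\le n^B$, and $NL^2\le\min(\ell,M)^{2s+1}$. With probability at least $1-n^{-3}$:*

1. *Algorithm 2 computes its start $q^{(0)}$ in $O\{|\mathcal E|\log^3n+(M+n\ell)\log n\}$ operations. Each coordinate ascent sweep takes $O(|\mathcal E|+n\ell)$ operations.*
2. *Every $q\in\mathcal Q$ with $F_\pi(q)\le F_\pi(q^{(0)})$ satisfies $R(q)\le C(k_*+\log n)/N$.*

*In particular, $R$ and $\bar R$ obey this bound at every iterate.*

The bound is minimax when $k_*\ge\log n$. The term $n\ell$ is the size of the output.

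### 4.3 Fixed Points of the Existing Algorithm

Call $q\in\mathcal Q$ a *fixed point* if, for $\pi=1$ and with the Pólya-gamma factors at their optima, each factor maximizes the augmented ELBO given the others. These are the points at which the expected SVI update vanishes. The next result makes no assumption on how the data arose.

**Theorem 3 (Every fixed point moves slowly).** *Suppose Assumption 3 holds and $\ell\le M$. Take any covariates and any network with $1\le|\mathcal E|\le|\mathcal D|/2$, and put*
$$K=(1+|\mathcal E|/n)\{1+\log(1/\hat\rho)\}^2.$$
*Let $\delta\in(0,1)$ satisfy $K\le c\delta\ell$, and let $m_0$ be an integer in $[M/\ell,M/2]$. At any fixed point, write $\bar u_i=\mathbb E_qu_i$ and $m'=m+m_0$. Then all but a fraction $\delta$ of the triples $(i,j,m)$ with $m'\le M$ satisfy*
$$\{\bar u_i(t_{m'})^\top\bar u_j(t_{m'})-\bar u_i(t_m)^\top\bar u_j(t_m)\}^2\le\frac{CK^3}{\delta^3nM}\Big(\frac{m_0}M\Big)^2(1+|\bar\theta_{ijm}|+|\bar\theta_{ijm'}|).$$

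**Corollary 1.** *Let $M=n$, $t_m=m/M$, $p=0$, $\mu_0=\log\rho$ and $u_{0i}(t)=(-1)^i\sqrt{1+t}$. Take $\ell\asymp(nM)^{1/5}$, as in Loyal (2024), and $\log^2n\le N\le n^{1/3}$. With probability tending to one, every fixed point has $\min\{R(q),\bar R(q)\}\ge c$. In contrast, any maximizer over $\mathcal Q$ of the unaugmented full-data ELBO, and every iterate of Algorithm 2, has $R(q)\le C(N^{1/3}+\log n)/N\to0$.*

In this regime the optimum studied by the earlier theory is consistent, but it is not a fixed point of the algorithm.

## 5 Estimation

### 5.1 The Sparsified Thresholding Algorithm

Let $\bar N=nM\pi$, and let $B_1$ be the bound on $|\theta_{0e}-\log\pi|$ from Appendix A.1. Write clip for projection onto $[-B_1,B_1]$, and set
$$\Lambda(x)=\pi^{-1}\operatorname{expit}(x+\log\pi),\quad \kappa=e^{-B_1},\quad \vartheta=1-\kappa^2(1+e^{B_1})^{-2},\quad\vartheta_1=(2+\vartheta)/3.$$
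Let $\mathcal G$ contain $M$ and the smaller powers of two, restricted to values at most $\bar N/(C_0'\log n)$. The constants $C_0',C_1,C_4$ and $r$ are chosen in Appendix A.

Consider a window $I$ of $M_I$ consecutive snapshots. An *array* is a family of symmetric $n\times n$ slices indexed by $m\in I$, with inner product
$$\langle A,A'\rangle=(n^2M_I)^{-1}\sum_{i,j,m}A_{ijm}A'_{ijm}.$$
Products of arrays are entrywise, and $x$ and $Y$ vanish on the diagonal. Let $\varphi_1,\dots,\varphi_J$ be an orthonormal basis of the polynomials of degree at most $2\lceil\bar s\rceil-2$, for the uniform distribution on the window's time points. Put
$$A^{[a]}=M_I^{-1}\sum_{m\in I}\varphi_a(t_m)A_{\cdot\cdot m},\qquad \tilde x_e=\varphi(t_m)\otimes x_e.$$

The fit in a window is $\zeta^\top\tilde x+G$, where $G_{\cdot\cdot m}=\sum_a\varphi_a(t_m)G_a$. The map $S_\lambda$ shrinks the eigenvalues of a symmetric matrix toward zero by $\lambda$. We approximate $S_\lambda(Z)$ by $\tilde S_\lambda(Z)=S_\lambda(\Pi Z\Pi)$. Here $\Pi$ projects onto the range of $Z^{\lceil C\log n\rceil}\Xi$, for a fresh standard Gaussian $n\times r$ matrix $\Xi$ (Halko et al., 2011).

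**Algorithm 1.**

1. For each $k\in\mathcal G$, split the snapshots into $k$ windows whose sizes differ by at most one. Put $\epsilon=(k/\bar N)^{1/2}$, $\epsilon_\tau=\max(\vartheta_1^\tau,\epsilon)$ and $\lambda_\tau=C_1n\epsilon_\tau$.
2. In each window start from $\zeta=0$ and $G=0$. For $\tau=1,\dots,\lceil\log\epsilon/\log\vartheta_1\rceil$:
   - (a) Draw a symmetric array $\xi$ with zero diagonal and independent $\text{Bernoulli}(\pi)$ entries. With $T=\operatorname{clip}(\zeta^\top\tilde x+G)$, form the sparse array $Z=\pi^{-1}[\xi\{T-\kappa\Lambda(T)\}+\kappa Y]$.
   - (b) Update $\zeta$ by solving $\langle\tilde x,\;Z-\pi^{-1}\xi(\zeta^\top\tilde x+G)\rangle=0$.
   - (c) With the new $\zeta$, set $G_a=\tilde S_{\lambda_\tau}\{(Z-\pi^{-1}\xi\,\zeta^\top\tilde x)^{[a]}\}$ for each $a$.
3. Set $\hat\theta^{(k)}=\log\pi+\operatorname{clip}(\zeta^\top\tilde x+G)$ in each window.
4. Let $\hat d(k,k')$ be the root mean squared difference of $\hat\theta^{(k)}$ and $\hat\theta^{(k')}$ on $|\mathcal E|$ fresh uniform triples. Following Lepski (1991), return $\hat\theta^{(k)}$ for the smallest $k$ such that $\hat d(k,k')\le4C_4(k'/\bar N)^{1/2}$ for all $k'\ge k$ in $\mathcal G$.

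The data enter $Z$ linearly, with a weight that does not depend on the iterate. This is why no sample splitting is needed. Lowering the threshold gradually keeps the rank bounded.

### 5.2 The Variational Algorithm

**Algorithm 2.**

1. Run steps 1–2 of Algorithm 1 with $\bar s=1$. Each window yields one vector $\zeta$ and one matrix $G$.
2. For each $k\in\mathcal G$ and $d'\le D$, build a candidate as follows.
   - (a) In each window let $VV^\top$ be a best positive semidefinite approximation to $H_nGH_n$ with $V\in\mathbb R^{n\times d'}$. Put $v=V^+H_nG\mathbf 1/n$, where $V^+$ is the pseudoinverse. Let $U$ be $V+\mathbf 1v^\top$ with its rows projected onto the ball of radius $B$. Put $\hat\mu=\log\pi+\mathbf 1^\top G\mathbf 1/n^2-\|v\|^2$.
   - (b) Align the matrices $U$ by sequential Procrustes rotations and pad them with zero columns. Interpolate $(\hat\mu,\zeta,U)$ linearly between the first time points of the windows, and extend by constants. The values at $g/\ell$, $g=1,\dots,\ell$, give coefficient means $\bar w$.
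   - (c) With $\varsigma^2=k^2/(\bar N\ell)$, give each coefficient vector the law $N[\bar w,\{\Omega+(\bar N/\ell)I\}^{-1}]$, where $\Omega$ is $\Omega(\varsigma,1)$ or $\Omega(\varsigma,\tau_\beta)$. Give each $\sigma^2$ the law $\text{Gamma}(\ell+1,\ell/\varsigma^2)$ and each $\nu_h$ the law $\text{Gamma}(n\ell,n\ell)$.
3. Draw $\mathcal S$. Let $q^{(0)}$ be the candidate with the smallest $F_\pi$, and run any number of coordinate ascent sweeps for $F_\pi$.

## 6 Discussion

Under our assumptions, the logistic link and the large number of non-edges cost nothing in rate and only logarithmic factors in time. The results have limits:

- The constants grow exponentially in a power of $B$, and we report no experiments.
- Theorem 2 rests on a good start and on monotonicity of the ELBO. It does not give convergence from an arbitrary start or coverage of credible intervals.
- Theorems 1 and 2 exclude lagged edges as covariates.
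- Corollary 1 does not settle the behavior of the existing algorithm on dense networks.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Preliminaries

We write "w.h.p." for probability at least $1-n^{-C'}$, with the constant $C'$ as large as needed. Only polynomially many such events are used, so they hold together.

All edge probabilities are of order $\rho$. By Chernoff's bound, w.h.p. $|\mathcal E|\asymp nN$ and $\pi\asymp\rho$. Only boundedly many powers of two lie in this range, so a union bound lets us treat $\pi$ as non-random. Then $|\eta_{0e}|\le B_1$ for a constant $B_1$ depending only on $B$, and $\mathbb EY_e=\pi\Lambda(\eta_{0e})$. Since $\Lambda'(x)=e^x/(1+\pi e^x)^2$, we have $0\le1-\kappa\Lambda'\le\vartheta$ on $[-B_1,B_1]$. Hence, on this interval,
$$|x-\kappa\Lambda(x)+\kappa\Lambda(y)-y|\le\vartheta|x-y|.\tag{A.1}$$

The values $\varphi_a(t_m)$ are bounded. If $M_I$ is bounded, use $|\varphi_a(t_m)|\le M_I^{1/2}$. Otherwise, Markov's inequality for polynomials shows that $|\varphi_a|$ exceeds half its maximum on a subinterval covering a fixed fraction of the window. By Assumption 3, that subinterval contains at least $cM_I$ time points.

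Let $k_0$ be the smallest element of $\mathcal G$ with $k_0\ge k_*$. It exists by (4) when $C_0$ is large relative to $C_0'$, and $k_0\le2k_*$. Fix $k\ge k_0$ in $\mathcal G$ and one window. Put $\Delta=n\pi M_I\asymp\epsilon^{-2}$, so that $\Delta\ge(C_0'/2)\log n$.

Replace each true function by its Taylor polynomial of degree $s'$ at the window's first time point. The error at the time points is $O(Lk^{-s})$, and it is zero if $k=M$. In either case it is $O(\epsilon)$. So, off the diagonal,
$$|\eta_{0e}-\zeta_*^\top\tilde x_e-G_{*e}|\le C\epsilon,\qquad G_{*\cdot\cdot m}=\sum_a\varphi_a(t_m)G_{*a}.\tag{A.2}$$
Here $\zeta_*$ and the entries of each $G_{*a}$ are bounded. All $G_{*a}$ have their range in the span of $\mathbf 1$ and the columns of the Taylor coefficients of $U_0$. This span has dimension at most $D_1=1+D\lceil\bar s\rceil$.

Assumption 4 and orthonormality give $\Gamma:=\langle\tilde x,\tilde x^\top\rangle\succeq B^{-2}I$. Let $P$ be the orthogonal projection onto the arrays $\zeta^\top\tilde x$. Suppose all slices of an array $A$ have rank at most $r'$. Applying $|\operatorname{tr}(A_{\cdot\cdot m}X)|\le\sqrt{r'}\|A_{\cdot\cdot m}\|_F\|X\|_{op}$ to each slice gives
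$$\|PA\|\le(r'/r_0)^{1/2}\|A\|.\tag{A.3}$$

### A.2 Contraction within a Window

Put $E_x=(\zeta-\zeta_*)^\top\tilde x$, $E_G=G-G_*$ and $\mathrm{err}=(\|E_x\|^2+\|E_G\|^2)^{1/2}$.

**Lemma 1.** *W.h.p., $\mathrm{err}\le C_2\epsilon_\tau$ after every step $\tau$.*

*Proof.* Let $\delta=(1-\vartheta)/15$, so that $\vartheta_1=\vartheta+10\delta$. We choose $C_1,C_3,C_2,r,r_0$ in that order. Unlabelled constants in this proof do not depend on them. The claim holds at $\tau=0$ if $C_2$ is large. Assume it at $\tau-1$, so that $\mathrm{err}\le C_2\epsilon_\tau/\vartheta_1$, and mark updated quantities by $+$.

*The working array.* The slices of $E_G$ have rank at most $Jr+D_1$. Take $r_0\ge(Jr+D_1)/\delta^2$. Then (A.3) gives $\|PE_G\|\le\delta\|E_G\|$, and so $\|E_x+E_G\|\le(1+\delta)\,\mathrm{err}$. Off the diagonal, define $A$ and $W$ by
$$Z=\zeta_*^\top\tilde x+G_*+A+W,\qquad W=(\xi/\pi-1)\{T-\kappa\Lambda(T)\}+\kappa(Y-\mathbb EY)/\pi,$$
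and set both to zero on the diagonal. Clipping does not increase the distance to $\eta_{0e}$. Thus (A.1) and (A.2) give
$$\|A\|\le(\vartheta+\delta)\,\mathrm{err}+C\epsilon.\tag{A.4}$$
Terms involving $\xi$ are bounded below conditionally on the data and the earlier steps. Terms involving $Y-\mathbb EY$ have non-random weights and are bounded unconditionally.

*Step (b).* With $\hat\Gamma=\langle\tilde x,\pi^{-1}\xi\tilde x^\top\rangle$,
$$\hat\Gamma(\zeta^+-\zeta_*)=\langle\tilde x,A-E_G\rangle+\langle\tilde x,\;W-(\xi/\pi-1)(\zeta_*^\top\tilde x+G)\rangle.$$
We have $\|G\|\le C+\mathrm{err}$ and $|G_e|\le C(1+n\,\mathrm{err})$. By Bernstein's inequality, w.h.p. $\|\hat\Gamma-\Gamma\|=o(1)$ and the last inner product has norm at most
$$C(1+\mathrm{err})\Big(\frac{\log n}{n\Delta}\Big)^{1/2}+C(1+n\,\mathrm{err})\frac{\log n}{n\Delta}.$$
For $C_0'$ large, it follows that $\|E_x^+-P(A-E_G)\|\le\delta\,\mathrm{err}+C\epsilon$. Therefore
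$$\|E_x^+-PA\|\le2\delta\,\mathrm{err}+C\epsilon,\qquad\|\zeta^+\|\le C(1+\mathrm{err}).\tag{A.5}$$

*Step (c).* The matrix to be thresholded is $G_{*a}+(A-E_x^+)^{[a]}+W_a$, where
$$W_a=\{W-(\xi/\pi-1)\zeta^{+\top}\tilde x\}^{[a]}-\operatorname{diag}(G_{*a}).$$
Apply Lemma 4 to the two parts of $W$ and to each coordinate of $(\xi/\pi-1)\tilde x$. The diagonal term has norm at most $C$, and $n\epsilon\ge c$ by (4). Hence
$$\|W_a\|_{op}\le Cn\epsilon(1+\mathrm{err})\le2Cn\epsilon_\tau,$$
because $C_2\epsilon\le\vartheta_1$ for large $n$. Choose $C_1$ so that this is at most $\lambda_\tau/4$.

By (A.4) and (A.5),
$$\|A-E_x^+\|\le\|A-PA\|+2\delta\,\mathrm{err}+C\epsilon\le(\vartheta+3\delta)\,\mathrm{err}+C\epsilon\le C_2\epsilon_\tau$$
if $C_2$ is large. Bessel's inequality gives $\sum_a\|(A-E_x^+)^{[a]}\|_F^2\le n^2\|A-E_x^+\|^2$. So Lemma 5 applies with $r=D_1+\lceil(4C_2/C_1)^2\rceil$; its last condition holds because the matrix has norm $O(n)$ and $\lambda_\tau\ge c$. It yields
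$$\|E_G^+\|\le\|A-PA\|+2\delta\,\mathrm{err}+C\epsilon+C\lambda_\tau/n.$$

Combine this with (A.5) and $\|PA\|^2+\|A-PA\|^2=\|A\|^2$. For a constant $C_3$ depending on $C_1$ only,
$$\mathrm{err}^+\le(\vartheta+5\delta)\,\mathrm{err}+C_3\epsilon_\tau\le\Big(\frac{\vartheta+5\delta}{\vartheta+10\delta}\,C_2+C_3\Big)\epsilon_\tau.$$
This is at most $C_2\epsilon_\tau$ for $C_2$ large. ∎

### A.3 Proof of Theorem 1

Let $d(\cdot,\cdot)$ be the root mean squared difference over $\mathcal D$. Lemma 1 and (A.2) give $d(\hat\theta^{(k)},\theta_0)\le C_4(k/\bar N)^{1/2}$ for all $k\ge k_0$ in $\mathcal G$. This defines $C_4$.

Any two estimates differ by at most $2B_1$ in each entry. By Bernstein's inequality, w.h.p. every pair satisfies
$$|\hat d^{\,2}-d^2|\le d^2/2+C\log n/|\mathcal E|,$$
and the last term is $o(1/N)$. Hence $k_0$ passes the test in step 4. The selected $k$ is therefore at most $k_0$, and its own test at $k'=k_0$ gives $d(\hat\theta^{(k)},\hat\theta^{(k_0)})\le C(k_0/N)^{1/2}$. The triangle inequality gives the error bound.

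A mask $\xi$ is drawn by geometric skipping, in time proportional to its size, and $T$ and $x$ are evaluated only on the mask and the edges. For one $k$ and one $\tau$, the arrays $Z$ of all windows w.h.p. have $O(|\mathcal E|)$ nonzero entries in total. The subspace iterations then cost $O\{(|\mathcal E|+nk)\log n\}$, and $nk=O(|\mathcal E|)$. There are $O(\log n)$ values each of $k$ and $\tau$. The polynomial bases cost $O(M)$ for each $k$, and step 4 costs $O(|\mathcal E|\log^2n)$. ∎

## B Proof of Proposition 1

If $k_*\le2$, take $k=1$ and $f_1\equiv1$. Otherwise take $k=\lfloor k_*\rfloor$, so that $k\le M$ and $k^{2s+1}\le CNL^2$. Let $\bar t_1,\dots,\bar t_k$ be the first time points of the $k$ windows. Put $f_l(t)=f\{4Bk(t-\bar t_l)\}$, where $f$ is smooth, takes values in $[0,1]$, is supported on $[-1,1]$, and equals one on $[-1/2,1/2]$. No two $f_l$ are nonzero at the same time. Each equals one at $cM/k$ or more time points and is nonzero at no more than $CM/k$.

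Let $a=c_1(k/N)^{1/2}$, $\mu_0=\log\rho$, $\beta_0=0$ and $d=1$. For bits $\omega_{il}$, set
$$u_{0i}(t)=(-1)^i\Big\{1+a\,1_{\{i\le n/2\}}\sum_l\omega_{il}f_l(t)\Big\}.$$
For small $c_1$, these functions satisfy Assumptions 1, 2 and 5. Changing one bit changes the law of the data by at most $C\rho(nM/k)a^2=Cc_1^2$ in KL divergence. On the triples with $j>n/2$ and $f_l(t_m)=1$, we have $\theta_{0ijm}=\log\rho\pm(1+a\omega_{il})$. These sets are disjoint for different $(i,l)$, and each has at least $cnM/k$ elements. Assouad's lemma gives a risk of at least $ca^2$. ∎

## C Proof of Theorem 2

### C.1 Preliminaries

The function $\psi(x)=\phi(\sqrt x)$ is concave, and
$$\frac1{4(2+x)}\le\psi'(x^2)=\frac{\tanh(x/2)}{4x}\le\frac18\qquad(x\ge0).\tag{C.1}$$
Let $F^0_\pi(q)=\alpha\mathbb E_q\mathcal L+\mathrm{KL}(q)$ be the unaugmented objective. Concavity of $\psi$, the upper bound in (C.1) and convexity of $\phi$ give
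$$F^0_\pi(q)\le F_\pi(q)\le F^0_\pi(q)+\tfrac18\sum_{e\in\mathcal S}V_e.\tag{C.2}$$
Write $X_e=\theta_e-\theta_{0e}$, and let $\mathcal L_0$ be $\mathcal L$ at the truth.

**Lemma 2.** *Let the retention probability be the $\pi$ of Section 4.1, or one. W.h.p., simultaneously for all $q$,*
$$cnNR(q)\le F^0_\pi(q)-\alpha\mathcal L_0+C\log n,\tag{C.3}$$
$$\mathbb E_q(\mathcal L-\mathcal L_0)\le C\rho\sum_{e\in\mathcal D}\mathbb E_q(X_e^2e^{3|X_e|})+\mathrm{KL}(q)+C\log n.\tag{C.4}$$

*Proof.* Fix the parameters. Let $P_0$ and $P_1$ be the Bernoulli laws with log-odds $\eta_{0e}$ and $\eta_{0e}+X_e$. Let $I_e$ be the variance of $P_0$ and $\varpi_e=\mathbb P(e\in\mathcal S)$. Then
$$\varpi_eI_e=\mathbb P(Y_e=1)\{1-\operatorname{expit}(\eta_{0e})\}\asymp\rho.$$

Moving the log-odds by $x$ changes the Bernoulli variance by a factor of at most $e^{|x|}$. This gives
$$\sum_y\frac{P_0(y)^2}{P_1(y)}\le1+I_eX_e^2e^{3|X_e|},\qquad\sum_yP_1(y)^\alpha P_0(y)^{1-\alpha}\le1-cI_e\min(X_e^2,1).$$
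For the second bound, one minus the sum is at least $\min(\alpha,1-\alpha)$ times the squared Hellinger distance. That distance is comparable to the change in $\arcsin\sqrt{\operatorname{expit}(\eta)}$, whose derivative is half the Bernoulli standard deviation.

By independence across $e$, we obtain $\mathbb Ee^{\Phi}\le1$ for both
$$\Phi=-\alpha(\mathcal L-\mathcal L_0)+c\rho\sum_e\min(X_e^2,1)\quad\text{and}\quad\Phi=\mathcal L-\mathcal L_0-C\rho\sum_eX_e^2e^{3|X_e|}.$$
Integrate over the prior and apply Markov's inequality. The claims follow from the Donsker–Varadhan inequality $\mathbb E_q\Phi\le\mathrm{KL}(q)+\log\mathbb E_{\rm prior}e^\Phi$. ∎

### C.2 A Good Candidate

**Lemma 3.** *Let $q^*$ be the candidate with $k=k_0$ and $d'=d$. W.h.p.,*
$$\max_eV_e\le C\epsilon^2,\qquad\sum_e\mathbb E_{q^*}(X_e^2e^{3|X_e|})\le C|\mathcal D|\epsilon^2,\qquad\mathrm{KL}(q^*)\le Cn(k+\log n).$$

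*Proof.* The assumptions give $Lk^{-s}\le C\epsilon$ and $k\le4\ell$.

*Means.* In one window, evaluate the truth at the first time point. Put $V_0=H_nU_0$ and $v_0=U_0^\top\mathbf 1/n$. Since $G_*=(\mu_0-\log\pi)\mathbf 1\mathbf 1^\top+U_0U_0^\top$,
$$H_nG_*H_n=V_0V_0^\top,\qquad H_nG_*\mathbf 1/n=V_0v_0,\qquad\mathbf 1^\top G_*\mathbf 1/n^2=\mu_0-\log\pi+\|v_0\|^2.$$
Lemma 1 gives $\|G-G_*\|_F\le Cn\epsilon$ and $\|\zeta-\beta_0\|\le C\epsilon$. Hence $\|VV^\top-V_0V_0^\top\|_F\le Cn\epsilon$. By Lemma 7 and Assumption 5, $\|V-V_0O\|_F\le C\sqrt n\epsilon$ for some orthogonal $O$. As $\epsilon\to0$, this implies $\|V^+\|_{op}\le C/\sqrt n$. The last two identities then give
$$\|v-O^\top v_0\|\le C\epsilon,\qquad|\hat\mu-\mu_0|\le C\epsilon,\qquad\|U-U_0O\|_F\le C\sqrt n\epsilon.$$

After alignment, consecutive matrices $U$ differ by at most $C\sqrt n\epsilon$. The interpolation points are at least $c/k$ apart. So the interpolant of $U$ is $C\sqrt n\epsilon k$-Lipschitz in Frobenius norm, and those of $\hat\mu$ and $\zeta$ are $C\epsilon k$-Lipschitz. By (2), each spline value is a convex combination of values of the interpolant within distance $C/k$. All rows have norm at most $B$. Therefore
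$$\max_e|\bar\theta_e-\theta_{0e}|\le C,\qquad\sum_e(\bar\theta_e-\theta_{0e})^2\le C|\mathcal D|\epsilon^2,\qquad\sum\|\nabla\bar w\|^2\le Cn\epsilon^2k^2/\ell,\tag{C.5}$$
where the last sum runs over all coefficient vectors.

*Variances.* Let $\Sigma$ be one of the covariance matrices. For $z\in\mathbb R^\ell$,
$$z_g^2\le\|z\|^2/\ell+2\|z\|\|\nabla z\|\le\frac{1+k}{\bar N}\Big(\frac{\bar N}\ell\|z\|^2+\frac{\|\nabla z\|^2}{\varsigma^2}\Big).$$
Thus $b(t)^\top\Sigma b(t)\le\max_g\Sigma_{gg}\le2\epsilon^2$, and $V_e\le C\epsilon^2$. The Gaussian variables in $X_e$ have vanishing variances, so $\mathbb E_{q^*}e^{6|X_e|}\le C$. Cauchy–Schwarz and Lemma 6 give $\mathbb E_{q^*}(X_e^2e^{3|X_e|})\le C\mathbb E_{q^*}X_e^2$. With (C.5), this proves the second claim.

*Divergence.* Under $q^*$,
$$\mathbb E\sigma^{-2}=\varsigma^{-2},\quad0\le\mathbb E\log(\sigma^2/\varsigma^2)\le1/\ell,\quad\mathbb E\nu_h=1,\quad-1/(n\ell)\le\mathbb E\log\nu_h\le0.$$
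A gamma density with shape at least one is bounded by its rate, and $n^{-C}\le\varsigma^2\le4$. So each variance factor contributes $O(\log n)$. Each coefficient vector contributes at most
$$C+\tfrac12\bar w^\top\Omega\bar w+\tfrac12\log\det\{I+(\bar N/\ell)\Omega^{-1}\}.$$
By (C.5), the quadratic terms sum to at most $C(n+\log^2n+nk)$.

The matrix $\Omega^{-1}$ is a fixed multiple of $\mathbf 1\mathbf 1^\top$ plus $\varsigma^2[\min(g,g')-1]_{g,g'}$. The nonzero eigenvalues of the bracketed matrix are $[4\sin^2\{(2j-1)\arccos(-1)/(4\ell-2)\}]^{-1}\le\ell^2/j^2$ for $j<\ell$. Since $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, the log-determinant is at most
$$C\log n+\sum_{j\ge1}\log(1+k^2/j^2)\le C\log n+4k.\qquad∎$$

### C.3 Proof of Theorem 2

W.h.p. $|\mathcal S|\le CnN$. Lemma 3, (C.2) and (C.4) give
$$F_\pi(q^{(0)})-\alpha\mathcal L_0\le F_\pi(q^*)-\alpha\mathcal L_0\le Cn(k_*+\log n).$$
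The candidate depends on the data, which Lemma 2 allows. Part 2 follows from (C.2) and (C.3). Coordinate ascent never increases $F_\pi$ and keeps the coefficient factors Gaussian, so the claim about iterates follows.

For part 1, all precision matrices are banded. A banded Cholesky factorization gives the mean, the determinant and the covariance entries within the band in $O(\ell)$ operations, and no other entries are needed. Each retained triple enters $O(1)$ updates. So a sweep, or the construction and evaluation of a candidate, costs $O(|\mathcal E|+n\ell)$. There are $O(\log n)$ candidates. ∎

## D Proofs of Theorem 3 and Corollary 1

In this appendix $\pi=1$, and expectations are under a fixed point $q$.

### D.1 Proof of Theorem 3

*Step 1: a scaling identity.* Let $\mu_*=\operatorname{logit}\hat\rho$. Deform $q$ by the following maps:

- $w_{ih}\mapsto\lambda^{1/2}w_{ih}$ and $\sigma_i^2\mapsto\lambda\sigma_i^2$;
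- $w\mapsto\mu_*\mathbf 1+\lambda(w-\mu_*\mathbf 1)$ for the intercept, and $w\mapsto\lambda w$ for the covariates;
- $\sigma^2\mapsto\lambda^2\sigma^2$ for the transition variances of the intercept and covariates.

Each factor is optimal, so the derivative of $F_1$ vanishes at $\lambda=1$. The deformation sends $\theta_e$ to $\mu_*+\lambda(\theta_e-\mu_*)$. The sum in (3) becomes a function $Q(\lambda)$. It is convex, because $c_e$ is an $L^2(q)$ norm and $\phi$ is convex and increasing on $[0,\infty)$. Hence
$$\alpha Q(1)+\mathrm{KL}'(1)\le\alpha Q(0)\le|\mathcal E|\{1+\log(1/\hat\rho)\}.$$

The contributions to $\mathrm{KL}'(1)$ are as follows:

- each $w_{ih}$ gives $\{\mathbb E(\gamma_hw_{ih,1}^2)-1\}/2$;
- each $\sigma_i^2$ gives $(d_\sigma\mathbb E\sigma_i^2-c_\sigma)/2$;
- each regression function, with its variance, gives at least $-1-c_\sigma-\mu_*^2/(4\tau_\beta^2)$.

The negative log-likelihood at $\bar\theta$ is nonnegative and $\psi$ is concave, so $Q(1)\ge\sum_e\psi'(c_e^2)V_e$. Therefore
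$$\sum_e\psi'(c_e^2)V_e+\sum_i\mathbb E\sigma_i^2\le CnK.\tag{D.1}$$

*Step 2: few increments are informed by the data.* Let $\varsigma_{ih}^{-2}=\mathbb E\gamma_h\,\mathbb E\sigma_i^{-2}$ and $v_{ih}(t)=\operatorname{Var}u_{ih}(t)$. The factor of $w_{ih}$ is Gaussian, with precision
$$\Sigma_{ih}^{-1}=\frac{\nabla^\top\nabla}{\varsigma_{ih}^2}+\mathbb E\gamma_h\,e_1e_1^\top+H_{ih},\qquad H_{ih}=2\alpha\sum_{j\ne i,\,m}\psi'(c_{ijm}^2)\,\mathbb Eu_{jh}(t_m)^2\,b(t_m)b(t_m)^\top.$$
Put $f_{ih}=\operatorname{tr}(\Sigma_{ih}H_{ih})$. By independence, $v_{ih}\mathbb Eu_{jh}^2+v_{jh}\mathbb Eu_{ih}^2\le2\operatorname{Var}(u_{ih}u_{jh})$. So $\sum_{i,h}f_{ih}\le4\sum_e\psi'(c_e^2)V_e$.

Let $R_0$ be the square matrix that stacks $(\mathbb E\gamma_h)^{1/2}e_1^\top$ and $\nabla/\varsigma_{ih}$. Then $I-R_0\Sigma_{ih}R_0^\top$ is positive semidefinite with trace $f_{ih}$. Passing to a principal submatrix, $\Gamma_{ih}=\nabla\Sigma_{ih}\nabla^\top/\varsigma_{ih}^2$ satisfies
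$$\Gamma_{ih}\preceq I,\qquad\operatorname{tr}(I-\Gamma_{ih})\le f_{ih}.$$
Stationarity under rescaling $\sigma_i^2$ alone gives
$$\sum_h\|\nabla\bar w_{ih}\|^2/\varsigma_{ih}^2=\sum_h\operatorname{tr}(I-\Gamma_{ih})-c_\sigma+d_\sigma\mathbb E\sigma_i^2.$$
Set $\chi_i=1+2\sum_hf_{ih}+d_\sigma\mathbb E\sigma_i^2$. Then $\sum_i\chi_i\le CnK$ by (D.1), and:

(i) $\|\nabla\bar w_{ih}\|^2\le\chi_i\varsigma_{ih}^2$;

(ii) any orthonormal family of vectors $z$ with $z^\top\Gamma_{ih}z\le1/2$ has at most $\chi_i$ members.

*Step 3: displacement is controlled by variance.* For $t<t'$, summation by parts gives $u_{ih}(t')-u_{ih}(t)=z^\top\nabla w_{ih}$ with $|z_g|\le1$. By (2), $z_g=0$ unless $t-c_b/\ell\le g/\ell<t'+c_b/\ell$. Also $z_g=1$ for at least $\ell(t'-t)-2c_b-1$ indices.

Let $K_1=C_5K/\delta$ with $C_5$ large. The hypothesis ensures $K_1\le\ell/(4c_b+2)$. Consider the time points at which
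$$v_{ih}(t_m)\le\varsigma_{ih}^2\ell/(16K_1).\tag{D.2}$$
Select greedily, from the left, a subset with gaps of at least $1/K_1$. Pair its first point with the second, its third with the fourth, and so on. The vectors $z$ of these pairs have disjoint supports and $\|z\|^2\ge\ell/(2K_1)$. By (D.2), $z^\top\Gamma_{ih}z\le\ell/(4K_1)\le\|z\|^2/2$. By (ii), at most $2\chi_i+1$ points were selected. So (D.2) holds at no more than $C\chi_iM/K_1$ time points.

Next, Cauchy–Schwarz, (i) and $m_0/M\ge1/\ell$ give
$$\sum_m\{\bar u_{ih}(t_{m'})-\bar u_{ih}(t_m)\}^2\le CM(m_0/M)^2\ell\varsigma_{ih}^2\chi_i.$$
So at most $C\chi_iM/K_1$ summands exceed $K_1(m_0/M)^2\ell\varsigma_{ih}^2$. For $C_5$ large, all but a fraction $\delta/4$ of the pairs $(i,m)$ therefore satisfy, for every $h$,
$$\{\bar u_{ih}(t_{m'})-\bar u_{ih}(t_m)\}^2\le16K_1^2(m_0/M)^2\min\{v_{ih}(t_m),v_{ih}(t_{m'})\}.\tag{D.3}$$

*Step 4: conclusion.* The change in the inner product equals
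$$\{\bar u_i(t_{m'})-\bar u_i(t_m)\}^\top\bar u_j(t_m)+\bar u_i(t_{m'})^\top\{\bar u_j(t_{m'})-\bar u_j(t_m)\}.$$
We have $V_{ijm}\ge\sum_hv_{ih}(t_m)\bar u_{jh}(t_m)^2$, and likewise with $i,j$ exchanged. If both nodes satisfy (D.3), the squared change is thus at most $CK_1^2(m_0/M)^2(V_{ijm}+V_{ijm'})$.

By (D.1) and Markov's inequality, outside a further fraction $\delta/2$ of triples, both time points satisfy $\psi'(c_e^2)V_e\le\varepsilon:=CK/(\delta nM)\le1$. By (C.1), $V_e\le4\varepsilon(2+|\bar\theta_e|+V_e^{1/2})$. Hence $V_e\le C\varepsilon(1+|\bar\theta_e|)$, which gives the theorem. ∎

### D.2 Proof of Corollary 1

Theorem 2 applies with $s=1$ and $L=1/2$. For the unaugmented optimum, compare it with $q^*$ and use Lemmas 2 and 3 with retention probability one.

For fixed points, w.h.p. $K\le CN\log^2n=o(\ell)$ and $K^3\log n/(nM)\to0$. Take $m_0=\lfloor M/2\rfloor$, $a=m_0/M$ and $\delta=1/6$. The true increment of $\theta_{ij}$ over this lag is $(-1)^{i+j}a$, and each sign occurs for at least a third of the dyads. So, for each $m$, a third of the dyads have a true increment at distance at least $a$ from the increment of the fitted intercept.

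At least a sixth of the triples have this property and satisfy the bound of Theorem 3. For such a triple, suppose the errors at both $t_m$ and $t_{m'}$ are at most one. Then $|\bar\theta|\le C\log n$ at both times, so the fitted latent increment is $o(1)$. One of the two errors is therefore at least $a/3$. Hence $\bar R(q)\ge c$. Fixed points have Gaussian coefficient factors, so $R(q)\ge c$ too. ∎

## E Auxiliary Technical Results

**Lemma 4.** *Let $\xi_e$ be independent Bernoulli variables with means $O(\pi)$, and let $h_e$ be bounded non-random weights. Let $Q$ be symmetric with zero diagonal and $Q_{ij}=\sum_{m\in I}h_e(\xi_e-\mathbb E\xi_e)$. If $\Delta=n\pi M_I\ge\log n$, then w.h.p. $\|Q\|_{op}\le C\sqrt\Delta$. Equivalently, $\|Q\|_{op}/(\pi M_I)\le Cn\Delta^{-1/2}$.*

*Proof.* Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) show the following. A symmetric matrix with independent centered entries bounded by $b$, and row sums of variances at most $v$, has norm exceeding $C\sqrt v+x$ with probability at most $n\exp\{-x^2/(Cb^2)\}$.

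Here $v\le C\Delta$. If $\pi M_I\le n^{-1/2}$, then $\mathbb P(\sum_m\xi_{ijm}\ge l)\le(Cn^{-1/2})^l$, so w.h.p. all entries are bounded by a constant $b$. Otherwise Bernstein's inequality gives $b=C(\sqrt{\pi M_I\log n}+\log n)$. In both cases $b\sqrt{\log n}\le C\sqrt\Delta$. Truncate at $b$ and recenter. By Cauchy–Schwarz, this shifts each entry by at most $C\sqrt\Delta/n$. Now apply the quoted bound. ∎

**Lemma 5.** *Let $Z=H+A+W$ be a sum of symmetric matrices with $\operatorname{rank}H\le D_1$, $\|W\|_{op}\le\lambda/4$, $\|A\|_F^2\le(r-D_1)\lambda^2/16$ and $\|Z\|_{op}\le n^2\lambda$. Then w.h.p.*
$$\|\tilde S_\lambda(Z)-H\|_F\le\|A\|_F+(1+\sqrt{8D_1})\lambda.$$

*Proof.* The map $S_\lambda$ is the proximal map of $\lambda$ times the nuclear norm, so it is nonexpansive in Frobenius norm. By Weyl's inequality, $S_\lambda(H+W)$ has rank at most $D_1$. It is also within $2\lambda$ of $H$ in operator norm. Hence $\|S_\lambda(Z)-H\|_F\le\|A\|_F+\sqrt{8D_1}\lambda$.

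Weyl's inequality also gives $\sigma_{r+1}(Z)\le\lambda/2$. In the eigenbasis of $Z$, ordered by absolute eigenvalue, split $\Xi$ into its top $r\times r$ block $\Xi_1$ and the rest $\Xi_2$. W.h.p. $\|\Xi_2\Xi_1^{-1}\|_{op}\le n^{C}$.

Let $\mathcal V$ be spanned by the eigenvectors whose eigenvalues exceed $\lambda$ in absolute value. Consider the corresponding columns of $Z^l\Xi\Xi_1^{-1}$. They show that each unit vector in $\mathcal V$ is within $2^{-l}n^{C}$ of the range of $\Pi$. This is at most $n^{-4}$ when $l$ is a large multiple of $\log n$.

The orthogonal complement $\mathcal W$ of $\Pi\mathcal V$ in the range of $\Pi$ is orthogonal to $\mathcal V$. So the projection $\Pi'$ onto $\mathcal V\oplus\mathcal W$ satisfies $\|\Pi-\Pi'\|_{op}\le n^{-4}$ and $S_\lambda(\Pi'Z\Pi')=S_\lambda(Z)$. Nonexpansiveness gives $\|\tilde S_\lambda(Z)-S_\lambda(Z)\|_F\le\lambda$. ∎

**Lemma 6.** *If $X$ is a polynomial of degree at most two in Gaussian variables, then $\mathbb EX^4\le81(\mathbb EX^2)^2$ and $\min(\mathbb EX^2,1)\le648\,\mathbb E\min(X^2,1)$.*

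*Proof.* The first bound is Gaussian hypercontractivity (Janson, 1997, Theorem 5.10). The Paley–Zygmund inequality then gives $\mathbb P(X^2\ge\mathbb EX^2/2)\ge1/324$, which implies the second. ∎

**Lemma 7 (Tu et al., 2016, Lemma 5.4).** *For $V,V_0\in\mathbb R^{n\times d}$,*
$$\min_{O^\top O=I}\|V-V_0O\|_F^2\le\frac{\|VV^\top-V_0V_0^\top\|_F^2}{2(\sqrt2-1)\,\sigma_d(V_0)^2}.$$
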